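\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\SR}{\mathrm{SR}_R}
\newcommand{\tbr}{\theta_{\mathrm{BR}}}
\newcommand{\muSE}{\mu_{\mathrm{SE}}}
\newcommand{\muNE}{\mu_{\mathrm{NE}}}
\newcommand{\RegL}{\mathrm{Reg}_L}
\newcommand{\RegR}{\mathrm{Reg}_R}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\tilde O}
\DeclareMathOperator{\tr}{tr}

\title{Who Leads When the Follower Learns from Samples?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In strategic classification, a decision-maker that updates much faster than the agents is known to become the follower. This result sends the number $\tau$ of updates per move of the agents to infinity before the time horizon. We ask what happens over long horizons, when each update uses one sample and \emph{both} players have small swap regret. We show that speed then no longer determines the outcome. As $\tau$ grows, play is confined to the region where the agents' myopic gradient and their Stackelberg gradient form a right or obtuse angle in the Fisher information metric. Conversely, apart from boundary cases, every individually rational point of this region can be sustained with regrets below any power of $1/\tau$. The characterization holds for smooth games in any dimension. We also find exactly how much the agents must fluctuate to sustain a given point. In a simple classification problem the region is the ball whose diameter joins the Nash and Stackelberg actions, and natural learning algorithms converge to every point inside it.
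\end{abstract}

\section{Introduction}

Strategic classification \cite{hardt} is usually posed as a game in which a decision-maker commits to a model and a population responds. Zrnic, Mazumdar, Sastry and Jordan \cite{zrnic} observed that these roles depend on the players' clocks. A \emph{reactive} decision-maker updates $\tau$ times for each update of the agents. If $\tau$ is large, the model reaches a best response to every move, and agents with no regret learn to act as Stackelberg leaders. In standard regression problems this reversal can benefit both sides.

The convergence theorem \cite[Theorem 3.6]{zrnic} takes two limits: first $\tau\to\infty$, and then the number of epochs $T\to\infty$. In this order, the decision-maker effectively observes the agents' action. A real platform observes samples, and over time its archive becomes much larger than its latest batch.

To see why this matters, consider a spam filter facing spammers who have settled on a strategy. The filter does better by pooling months of data than by retraining on the last week. A pooled filter, however, barely reacts to a new campaign, so the spammers lose their reason to hold back. If they start changing their campaigns, recent data becomes useful again and the filter resumes reacting. How much the decision-maker reacts is thus decided by the interaction itself. This leads to our question: \emph{which outcomes are possible when the decision-maker is fast, but is also a no-regret learner from samples?}

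\subsection{Our contribution}

The answer involves two gradients of the agents' loss at an action $\mu$. The \emph{myopic gradient} $g(\mu)$ holds the model fixed at its best response to $\mu$. The \emph{Stackelberg gradient} $s(\mu)$ lets the model follow. The first vanishes at an interior Nash equilibrium, and the second at an interior Stackelberg equilibrium led by the agents. Let $\cI(\mu)$ be the Fisher information that one sample carries about $\mu$.

\begin{theorem}[Informal]
Suppose that both players have small swap regret. As $\tau\to\infty$, and apart from boundary cases, the possible outcomes are exactly the actions $\mu$ that are individually rational for the agents and satisfy
\[g(\mu)^\top \cI(\mu)^{-1}s(\mu)\le 0.\]
\end{theorem}

This set typically has full dimension. It also depends on the sampling distribution, even though sampling error vanishes in the limit. Our second result identifies what it takes to sustain each point.

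\begin{theorem}[Informal]
The least variance of the agents' actions that sustains an outcome $\mu$, measured in the Fisher metric, is asymptotically
\[\frac1\tau\cdot\frac{g^\top\cI^{-1}g}{|g^\top\cI^{-1}s|}.\]
In particular, to lead fully the agents must fluctuate by much more than the sampling error, unless their equilibrium is already a Nash equilibrium.
\end{theorem}

We show that the regret requirements in these results are sharp up to a logarithm. For a class of scalar games, and for a classification problem in any dimension, the whole region is attained with \emph{zero} regret. In that problem, zeroth-order agents and an empirical Bayes decision-maker converge to a point selected by the agents' exploration. When the agents explore too little, the decision-maker would have been better off leading.

\subsection{Related work}

Our starting point is the model of \cite{zrnic}. Later work compares selfish and collectively leading agents when the learner minimizes population risk \cite{zhu}, and shows that nested timescales can steer extremum seeking to a Stackelberg equilibrium \cite{ratto}. Muthukumar and Sahai \cite{muthukumar} study a leader observed through finitely many samples. Their follower best responds to the empirical distribution, so its reaction is fixed in advance. Here the reaction must be nearly optimal given how the leader actually plays.

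The closest literature concerns noisily observed commitments. Bagwell \cite{bagwell} showed that any full-support noise reduces the pure equilibrium outcomes to those of the simultaneous game. In generic finite games, some mixed equilibrium nevertheless approaches the Stackelberg outcome \cite{vandamme,guth}, and learning dynamics have been studied in Bagwell's example \cite{oechssler}. For continuous actions, Maggi \cite{maggi} extended Bagwell's result and showed that exogenous private information restores the value of commitment. Greinecker, Meier and Podczeck \cite{greinecker} recently established the existence of sequential equilibria in a class of games that includes the noisy duopoly. Bizzotto, Hinnosaar and Vigier \cite{bizzotto} characterize outcomes when the follower observes a cell of a partition of scalar actions. We know of no earlier characterization of the vanishing-noise outcomes of mixed or correlated play with continuous actions.

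Several of our ingredients have precedents. That a Bayesian observer's signal-to-noise ratio scales the observed player's incentives is the mechanism of \cite{holmstrom,maggi}. In our setting there is no exogenous uncertainty about the agents, so their own randomization must supply it. Bounds on incentives in terms of the variance of rewards appear in \cite{sugaya}. We deter large deviations with a statistical test, as in \cite{radner}; Kim \cite{kim} uses the freedom available after unlikely signals to restore a first-mover advantage.

\subsection{Organization}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:dynamics} characterizes its outcomes. Section~\ref{sec:order} works out two learning problems and revisits the players' preferences. Section~\ref{sec:discussion} discusses what remains open. Proofs are in the Appendix.

\section{Model}\label{sec:model}

\subsection{Basic concepts and notation}

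We use the notation of \cite{zrnic}. The agents choose $\mu\in\cM\subset\R^m$, which generates data from $\cP(\mu)$, and the decision-maker chooses $\theta\in\Theta\subset\R^d$. Their losses are $R(\mu,\theta)$ and $L(\mu,\theta)$, respectively. The decision-maker's best response is $\tbr(\mu)$. The agents' Stackelberg risk is $\SR(\mu)=R(\mu,\tbr(\mu))$, and its minimizer $\muSE$ is the \emph{agents' equilibrium}. We make two standing assumptions, in which ``smooth'' means $C^\infty$ on a neighborhood of the domain.

\begin{itemize}
\item[(S1)] $\cM$ and $\Theta$ are compact and convex with nonempty interior. The losses are smooth, $\nabla^2_\theta L\succeq\gamma I$ for some $\gamma>0$, and $\tbr$ takes values in the interior of $\Theta$.
\item[(S2)] $\cP(\mu)$ has density $\exp(\eta(\mu)^\top\psi(z)-A(\eta(\mu)))$ in a minimal exponential family. The map $\eta$ is a smooth injective immersion into the interior of the natural parameter space.
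\end{itemize}

Assumption (S2) covers Gaussian data shifted by all agents or by the agents of one class. It also covers regular, identifiable families of full support on a finite set. It implies $\cI(\mu)\succ0$. We write $\|w\|_\mu^2=w^\top\cI(\mu)w$ and $\|v\|_{\mu,*}^2=v^\top\cI(\mu)^{-1}v$. Unmarked norms are Euclidean. Define
\[g(\mu)=\nabla_\mu R(\mu,\theta)\big|_{\theta=\tbr(\mu)},\qquad s=\nabla\SR,\qquad b=s-g,\qquad \Gamma=g^\top\cI^{-1}s.\]
Thus $b$ measures the effect of the decision-maker's reaction on the agents. Finally, $\bar R=\min_\mu\max_\theta R(\mu,\theta)$ is the loss that the agents can guarantee. We call $\mu$ \emph{individually rational} if $\SR(\mu)\le\bar R$.

\subsection{Rational players in the face of finite samples}

In epoch $t\le T$ the agents choose $\mu_t$, and the decision-maker receives a batch $Z_t$ of $\tau$ fresh independent samples from $\cP(\mu_t)$. Let $X_t$ be the batch average of $\psi$. The resulting model is $\theta_t=\pi_t(Z_t)$, where the \emph{rule} $\pi_t$ summarizes all updates made during the epoch. It might retrain from scratch, take $\tau$ stochastic gradient steps, or refit on the entire archive. The pair $(\mu_t,\pi_t)$ may depend arbitrarily on the past and on private or shared randomness. We call the law of this process a \emph{play}.

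Symbols without a time index refer to a uniformly random epoch. With $R_\tau(\mu,\pi)=\E_{Z\sim\cP(\mu)^\tau}R(\mu,\pi(Z))$, the players' average swap regrets are
\[\RegR=\sup_f\E\big[R_\tau(\mu,\pi)-R_\tau(f(\mu),\pi)\big],\qquad
\RegL=\sup_f\E\big[L(\mu,\theta)-L(\mu,f(\theta,X))\big],\]
where $f$ ranges over measurable maps into $\cM$ and $\Theta$, respectively; see \cite{blum} for background. The agents' regret accounts for the rule's reaction to a deviation. For a fixed rule and constant maps $f$, it is the regret in condition (A2) of \cite{zrnic}.

Consider one play for each $\tau$, with arbitrary horizons $T(\tau)$. We call the sequence \emph{rational} if
\begin{equation}\label{eq:rational}
\sqrt\tau\,\RegR\to0\quad\text{and}\quad\tau\,\RegL\to0.\tag{R}
\end{equation}
If both regrets vanish as $T\to\infty$ for each fixed $\tau$, then \eqref{eq:rational} holds whenever $T(\tau)$ grows quickly enough. The definition therefore covers the exchanged order of limits.

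An action $\mu^*$ is an \emph{outcome} if $\E\|\mu-\mu^*\|\to0$ along some rational sequence. It is an \emph{exact outcome} if both regrets can be taken to be zero for all large $\tau$. By a diagonal argument, both sets of outcomes are closed.

\section{Learning dynamics}\label{sec:dynamics}

\subsection{Convergence to a region}

Define
\[\cT=\Big\{\mu\in\cM:\ (g(\mu)+s(\mu))^\top w+\|b(\mu)\|_{\mu,*}\|w\|_\mu\ge0\ \text{ for all }w\in\cM-\mu\Big\}.\]
At an interior point the condition reads $\|s+g\|_{\mu,*}\le\|s-g\|_{\mu,*}$, which is equivalent to $\Gamma(\mu)\le0$. We call $\cT$ the \emph{Thales region}, because the points from which a segment subtends a right or obtuse angle form the ball with that segment as a diameter.

\begin{theorem}\label{thm:necessity}
For every compact $K\subset\cM\setminus\cT$ there is a constant $C$ such that, for all $\tau$, all $T$ and every play,
\[\frac1T\sum_{t=1}^T\Pr(\mu_t\in K)\le C\left(\frac1{\sqrt\tau}+\sqrt\tau\,\RegR+\tau\,\RegL\right).\]
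Moreover, $\E\|\theta-\tbr(\mu)\|^2\le C(1/\tau+\RegL)$. Every outcome lies in $\cT$ and is individually rational.
\end{theorem}

The bound does not assume that play converges. For intuition, let $U$ be the effect of the decision-maker's estimation error on the agents' loss, scaled by $\sqrt\tau$. To keep the agents from following $-g$, this error must be sensitive to the data, and a Cram\'er--Rao argument gives $\E U^2\ge g^\top\cI^{-1}g$. On the other hand, the error of a decision-maker without regret is orthogonal to everything it observes. This forces $\E U^2=-g^\top\cI^{-1}b$. Together the two relations give $\Gamma\le0$.

\subsection{Attaining the region}

The converse needs neither shared randomness nor convexity of the agents' loss.

\begin{theorem}\label{thm:sufficiency}
Let $\mu^*$ be an interior point of $\cM$ with $\Gamma(\mu^*)<0$ and $\SR(\mu^*)<\bar R$. For every $n$ there are distributions $Q_\tau$, supported within $O(\log\tau/\sqrt\tau)$ of $\mu^*$, and rules $\pi^\tau$ with the following property. If the agents draw from $Q_\tau$ and the decision-maker uses $\pi^\tau$ in every epoch, then
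\[\RegR+\RegL=O(\tau^{-n}).\]
\end{theorem}

Within the interior of $\cM$ we therefore have
\[\{\Gamma<0,\ \SR<\bar R\}\ \subseteq\ \{\text{outcomes}\}\ \subseteq\ \{\Gamma\le0,\ \SR\le\bar R\},\]
and this remains true if \eqref{eq:rational} is tightened to any polynomial rate. Suppose, for example, that $\muSE$ is a nondegenerate interior minimizer with $g(\muSE)\ne0$ and $\SR(\muSE)<\bar R$. Then $\Gamma=0$ and $\nabla\Gamma=(\nabla^2\SR)\cI^{-1}g\ne0$ at $\muSE$, so the agents' equilibrium lies on the boundary of an open set of outcomes.

In the proof, the agents randomize at the scale of the sampling error. A Bayesian decision-maker then reacts to only a fraction $\Lambda$ of each move, where $0\prec\Lambda\prec I$ in suitable coordinates. The equation $g+\Lambda b=0$ can be solved when $\Gamma<0$. The main work is to correct the randomization so that the agents are indifferent to all orders. Some randomization is unavoidable, and we can determine how much.

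\begin{theorem}\label{thm:variance}
Let $\mu^*$ be an interior point with $g(\mu^*)\ne0$. Every rational sequence with outcome $\mu^*$ satisfies
\[\liminf_{\tau\to\infty}\ \tau\,\E\|\mu-\E\mu\|_{\mu^*}^2\ \ge\ \frac{\|g(\mu^*)\|_{\mu^*,*}^2}{|\Gamma(\mu^*)|},\]
where the right side is infinite if $\Gamma(\mu^*)=0$. Under the conditions of Theorem~\ref{thm:sufficiency}, the right side equals the infimum of the left side over such sequences.
\end{theorem}

Variance $o(1/\tau)$ thus forces $g(\mu^*)=0$, which is a robust form of Bagwell's observation. At the other extreme, an interior agents' equilibrium with $g\neq0$ requires variance of larger order than $1/\tau$.

Both rates in \eqref{eq:rational} matter. If either is slightly relaxed, the angle condition disappears.

\begin{proposition}\label{prop:sharp}
Let $\mu^*$ be any interior point with $\SR(\mu^*)<\bar R$, and let the agents always play $\mu^*$.
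\begin{itemize}
\item[(i)] There are rules with $\RegR=O(\log\tau/\sqrt\tau)$ and $\tau\,\RegL\to0$.
\item[(ii)] If $\nabla_\theta R(\mu^*,\tbr(\mu^*))\ne0$, there are rules with $\RegL=O(1/\tau)$ and $\sqrt\tau\,\RegR\to0$.
\end{itemize}
\end{proposition}

\subsection{Attaining the region with zero regret}

The rule in Theorem~\ref{thm:sufficiency} punishes the agents after very unlikely batches, at a tiny cost in regret. In a natural class of scalar games we can remove both the punishment and the regret. Write $\rho(y,\nu)=R(y,\tbr(\nu))$ for the loss of agents who play $y$ and are believed to play $\nu$.

\begin{theorem}\label{thm:exact}
Let $m=1$ and $\cP(\mu)=N(\mu,1)$. Suppose that, for some $\lambda>0$,
\[\partial_1^2\rho\ge\lambda,\qquad \SR''\ge\lambda,\qquad|\partial_1\partial_2\rho|<\lambda\]
everywhere, and that $g$ and $s$ vanish at interior points $\muNE$ and $\muSE$, respectively. Then the set of outcomes and the set of exact outcomes both equal the closed interval between $\muNE$ and $\muSE$.
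\end{theorem}

The plays constructed here are exact correlated equilibria, and the decision-maker is Bayes optimal after every batch. The three inequalities hold, for instance, in the linear Cournot duopoly.

\section{Preferred order of play}\label{sec:order}

We now ask how much of the benefit of role reversal survives. Throughout, $\beta\ne0$ is a fixed vector, $\cM$ is the centered ball of radius $B$, and $\Theta$ is a centered ball large enough for (S1).

\subsection{Linear regression}

Take the example of \cite[Section 4.1]{zrnic} with Gaussian data: $x=x_0+\mu$, $x_0\sim N(0,I)$, and $y\mid x_0\sim N(x_0^\top\beta,\sigma^2)$ with $\sigma>0$. The losses are
\[L(\mu,\theta)=\tfrac12\big(\sigma^2+\|\beta-\theta\|^2+(\mu^\top\theta)^2\big),\qquad R(\mu,\theta)=-\mu^\top\theta.\]
Let $B>1$ and $\mu(r)=r\beta/\|\beta\|$. As computed in \cite{zrnic}, the agents play $\mu(1)$ when they lead and $\mu(B)$ when they follow, and both players strictly prefer the former.

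\begin{proposition}\label{prop:linear}
For every $r\in[1,B]$, the action $\mu(r)$ is an outcome. The limiting losses are
\[L=\frac{\sigma^2}2+\frac{\|\beta\|^2r^2}{2(1+r^2)},\qquad R=-\frac{\|\beta\|r}{1+r^2}.\]
\end{proposition}

Thus any fraction of the gain from reversal can be lost. At $r=B$, an arbitrarily fast decision-maker ends up at its \emph{own} Stackelberg equilibrium.

\subsection{Centroid classification}

Let a sample be the difference between the features of a positive and a negative example, and let the negative examples shift by $\mu$, so that $z\sim N(\beta-\mu,I)$. The decision-maker uses the loss $\frac12\|\theta\|^2-z^\top\theta$, whose population minimizer is the difference of the class centroids. The agents have the quadratic costs of \cite[Section 5.2]{zrnic}. Then
\[L(\mu,\theta)=\tfrac12\|\theta\|^2-(\beta-\mu)^\top\theta,\qquad R(\mu,\theta)=\tfrac\lambda2\|\mu\|^2-\mu^\top\theta.\]
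We take $\lambda>0$ and $B>\|\beta\|$. The Nash action is $\muNE=\beta/(\lambda+1)$, and $\muSE=\beta/(\lambda+2)$.

\begin{proposition}\label{prop:ball}
The set of outcomes is the closed ball with diameter $[\muSE,\muNE]$. If $\lambda>1$, every point of this ball is an exact outcome.
\end{proposition}

These points also arise from algorithms that know nothing about the other player's loss. Fix $S\succ0$. The agents run the zeroth-order method of \cite{flaxman} with Gaussian perturbations:
\begin{equation}\label{eq:agents}
\mu_t=\phi_t+u_t,\quad u_t\sim N(0,S),\qquad\phi_{t+1}=\Pi_\cM\big(\phi_t-t^{-3/4}R(\mu_t,\theta_t)S^{-1}u_t\big).
\end{equation}
Let $X_t$ be the batch mean, and let $\bar X_t$ and $C_t$ be the empirical mean and covariance of the previous $\lfloor\sqrt t\rfloor$ batch means. Starting from $\theta_1=0$, the decision-maker uses empirical Bayes shrinkage in the style of \cite{efron}:
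\begin{equation}\label{eq:dm}
\theta_t=\bar X_t+K_t(X_t-\bar X_t).
\end{equation}
Here $K_t$ is obtained by applying $x\mapsto1-1/\max(x,1)$ to the eigenvalues of $\tau C_t$. For this result only, the deployed actions may leave $\cM$ and $\Theta$.

\begin{theorem}\label{thm:natural}
Fix any $\tau\ge1$, and let $\Lambda=I-(I+\tau S)^{-1}$. Under \eqref{eq:agents} and \eqref{eq:dm},
\[\phi_t\to\mu_\Lambda:=\big((\lambda+1)I+\Lambda\big)^{-1}\beta\quad\text{in }L^2.\]
As $T\to\infty$, we have $\RegL\to0$ and $\limsup\RegR\le(1+\lambda/2)\tr S$. Every interior point of the ball in Proposition~\ref{prop:ball} equals $\mu_\Lambda$ for $S=S_0/\tau$, for some $S_0$ independent of $\tau$.
\end{theorem}

Take $S=\delta^2I$ and put $c=\tau\delta^2$, so that $\Lambda=\frac c{1+c}I$. The speed $\tau$ and the exploration radius $\delta$ affect the limit point only through $c$. Sending $\tau\to\infty$ first gives $\muSE$, in agreement with \cite{zrnic}. Sending $\delta\to0$ first gives $\muNE$, however large $\tau$ is.

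This can reverse the decision-maker's preference. When it leads, the agents respond with $\theta/\lambda$ and its optimal loss is $-\frac{\lambda}{2(\lambda+2)}\|\beta\|^2$. Its loss at $(\mu_\Lambda,\tbr(\mu_\Lambda))$ is $-\frac12\|\beta-\mu_\Lambda\|^2$. Comparing the two, being reactive is strictly better if and only if
\[\tau\delta^2>\sqrt{\frac{\lambda}{\lambda+2}}.\]

\section{Discussion}\label{sec:discussion}

A fast decision-maker can still make the agents lead by retraining from scratch in every epoch. Our results show that this involves a commitment to discard old data even when it is useful. In the centroid problem, for example, retraining against agents who do not move has regret $m/(2\tau)$ per epoch forever. Without such a commitment, speed guarantees only the Thales region.

Three questions remain open. First, we have characterized the exact outcomes only in the settings of Theorem~\ref{thm:exact} and Proposition~\ref{prop:ball}. In other games they may form a smaller set. Second, our converse reaches boundary cases only when they are limits of points covered by Theorem~\ref{thm:sufficiency}. Third, our necessary condition uses swap regret, and we make no claim for learners that control only external regret.

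\appendix
\section{Proofs}

Put $\eps=\tau^{-1/2}$. Except in the proof of Theorem~\ref{thm:natural}, we may assume that $\tau$ is large, and constants do not depend on $\tau$ or on the play. A quantity is \emph{negligible} if it is $O(\tau^{-n})$ for every $n$. The notation $\tO$ hides powers of $\log\tau$.

Let $M(\mu)=\nabla A(\eta(\mu))$ be the mean of $\psi$, and let $\Delta=\|X-M(\mu)\|$. Taylor expansion of $A$ gives, uniformly in $\mu$,
\[\log\E\big[e^{v^\top(X-M(\mu))/\eps}\mid\mu\big]\le C\|v\|^2\qquad\text{for }\|v\|\le1/(C\eps).\]
Hence each fixed moment and exponential moment of $\Delta/\eps$ is bounded for large $\tau$. Also, for fixed $c>0$, the event $\Delta>c\eps\log\tau$ has negligible probability.

The map $M$ is an injective immersion of a compact convex set, so it is bi-Lipschitz with some constant $C_0\ge1$. A measurable minimizer $\hat\mu$ of $\|X-M(\cdot)\|$ over $\cM$ therefore satisfies $\|\hat\mu-\mu\|\le2C_0\Delta$. Define
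\[\xi=\eps^{-1}\cI(\mu)^{-1}D\eta(\mu)^\top(X-M(\mu)),\qquad
\tilde\mu=\hat\mu+\cI(\hat\mu)^{-1}D\eta(\hat\mu)^\top(X-M(\hat\mu)).\]
Given $(\mu,\pi)$, the vector $\xi$ has mean zero and covariance $\cI(\mu)^{-1}$. The one-step estimator $\tilde\mu$ is a function of $X$, and since $D\eta^\top DM=\cI$,
\begin{equation}\label{eq:onestep}
\tilde\mu=\mu+\eps\xi+O(\Delta^2).
\end{equation}

By the implicit function theorem $\tbr$ is smooth. We have $b=J^\top a$, where $J=D\tbr$ and $a=\nabla_\theta R(\mu,\tbr(\mu))$. If $\theta_Q$ minimizes $\int L(\mu,\cdot)\,Q(d\mu)$ over $\Theta$ for a distribution $Q$, strong convexity gives
\begin{equation}\label{eq:convex}
\|\theta-\theta_Q\|\le\frac1\gamma\Big\|\int\nabla_\theta L(\mu,\theta)\,Q(d\mu)\Big\|\qquad\text{for all }\theta\in\Theta.
\end{equation}

For an arbitrary play, set
\[\bar\mu=\E[\mu\mid\theta,X],\qquad U=b(\mu)^\top(\bar\mu-\mu)/\eps,\qquad V=b(\mu)^\top\xi-U.\]
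Conditional Jensen gives $\|\bar\mu-\mu\|_{L^q}\le2\|\hat\mu-\mu\|_{L^q}=O(\eps)$ for every finite $q\ge1$, so $U$ and $V$ have bounded moments. In the next two lemmas, $\chi:\cM\to[0,1]$ is a fixed Lipschitz function and $p=\E\chi(\mu)$. Functions written without an argument are evaluated at $\mu$.

\begin{lemma}\label{lem:dm}
We have $\|\theta-\tbr(\bar\mu)\|_{L^2}\le C(\eps^2+\sqrt{\RegL})$ and $|\E[\chi UV]|\le C\eps$.
\end{lemma}

\begin{proof}
Let $\theta^\circ$ minimize $\E[L(\mu,\cdot)\mid\theta,X]$. This is a function of $(\theta,X)$, so strong convexity gives $\frac\gamma2\E\|\theta-\theta^\circ\|^2\le\RegL$. Now expand $\nabla_\theta L(\mu,\tbr(\bar\mu))$ in its first argument around $\bar\mu$. The constant term is zero and the linear term has conditional mean zero. By \eqref{eq:convex},
\[\|\theta^\circ-\tbr(\bar\mu)\|\le C\,\E[\|\mu-\bar\mu\|^2\mid\theta,X],\]
which is $O(\eps^2)$ in $L^2$. This proves the first claim.

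Let $W=\chi bb^\top$, a Lipschitz matrix function. By \eqref{eq:onestep},
\[\eps^2\E[\chi UV]=\E[(\bar\mu-\mu)^\top W(\mu)(\tilde\mu-\bar\mu)]+O(\eps^3).\]
Replacing $W(\mu)$ by $W(\bar\mu)$ costs $O(\eps^3)$. After this replacement the expectation is zero, because $W(\bar\mu)(\tilde\mu-\bar\mu)$ is a function of $(\theta,X)$.
\end{proof}

Since $U+V=b^\top\xi$, the lemma implies
\begin{equation}\label{eq:thales}
\E[\chi(U-V)^2]=\E[\chi\|b\|_{\mu,*}^2]+O(\eps),\qquad\E[\chi U^2]\le C(p+\eps).
\end{equation}

\begin{lemma}\label{lem:agents}
Suppose that $\tau\RegL\le1$. Fix $\mu^\dagger\in\cM$ and put $w=\mu^\dagger-\mu$. For every $\alpha\in(0,1]$,
\[\alpha\,\E\big[\chi\,(g^\top w+U\,w^\top\cI\xi)\big]\ge-\sqrt\tau\,\RegR-C\big(\alpha^2p+\eps+\sqrt{p\,\tau\RegL}\big),\]
where $C$ does not depend on $\alpha$.
\end{lemma}

\begin{proof}
Consider the deviation $\mu'=\mu+\alpha\eps\chi w$, which lies in $\cM$ by convexity. For $u\in[0,1]$, let $\ell(u)$ be the likelihood ratio of the batch at $\mu+u\eps w$ against $\mu$. Then
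\[(\log\ell)'(u)=\eps^{-1}w^\top D\eta(\mu+u\eps w)^\top\big(X-M(\mu+u\eps w)\big).\]
The first two derivatives of $\log\ell$ are at most $C(1+\Delta/\eps)$ in absolute value. Hence $\sup_u|\ell''(u)|$ has a bounded conditional second moment. Writing $\ell$ for $\ell(\alpha\chi)$, we obtain
\[\ell=1+\alpha\chi\,w^\top\cI\xi+\varrho,\qquad\E[\varrho^2\mid\mu]\le C\alpha^4\chi^4.\]
In particular $\E(\ell-1)^2\le Cp$. Since $\E[\ell\mid\mu,\pi]=1$, the definition of regret gives
\[-\RegR\le\E\big[\ell\,(R(\mu',\theta)-R(\mu,\theta))\big]+\E\big[(\ell-1)(R(\mu,\theta)-\SR(\mu))\big].\]
By Lemma~\ref{lem:dm}, $\|\theta-\tbr(\mu)\|_{L^2}=O(\eps)$, so the first term is $\alpha\eps\,\E[\chi g^\top w]+O(\eps^2)$. The same lemma gives
\[\|R(\mu,\theta)-\SR(\mu)-\eps U\|_{L^2}\le C(\eps^2+\sqrt{\RegL}).\]
The second term is therefore
\[\alpha\eps\,\E[\chi U\,w^\top\cI\xi]+\eps\,\E[\varrho U]+O\big(\eps^2+\sqrt{p\,\RegL}\big).\]
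Finally, $\varrho=0$ where $\chi=0$, so \eqref{eq:thales} yields
\[|\E[\varrho U]|\le\E[\varrho^2/\chi;\,\chi>0]^{1/2}\,\E[\chi U^2]^{1/2}\le C\alpha^2(p+\eps).\]
Dividing by $\eps$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:necessity}}

The bound on $\E\|\theta-\tbr(\mu)\|^2$ follows from Lemma~\ref{lem:dm}. For the probability bound we may assume $\tau\RegL\le1$, since otherwise it is trivial.

Fix $\mu^0\notin\cT$. By the definition of $\cT$ and continuity, there are $\mu^\dagger\in\cM$ and $c,c'>0$ such that, with $w=\mu^\dagger-\mu$,
\[(2g+b)^\top w+\frac c2\|w\|_\mu^2+\frac1{2c}\|b\|_{\mu,*}^2\le-2c'\]
on a neighborhood of $\mu^0$. Choose $\chi$ supported in this neighborhood and equal to one near $\mu^0$. Write $2U=b^\top\xi+(U-V)$, and note that $\E[(b^\top\xi)(w^\top\cI\xi)\mid\mu]=b^\top w$. Young's inequality and \eqref{eq:thales} give
\[2\,\E\big[\chi(g^\top w+Uw^\top\cI\xi)\big]\le\E\Big[\chi\Big((2g+b)^\top w+\frac c2\|w\|_\mu^2+\frac1{2c}(U-V)^2\Big)\Big]\le-2c'p+C\eps.\]
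Apply Lemma~\ref{lem:agents} with a constant $\alpha$ small enough to absorb the term $C\alpha^2p$. This yields
\[p\le C\big(\eps+\sqrt\tau\,\RegR+\sqrt{p\,\tau\RegL}\big),\]
and hence $p\le C(\eps+\sqrt\tau\,\RegR+\tau\RegL)$. Finitely many neighborhoods on which such a $\chi$ equals one cover $K$, which proves the bound.

Deviating to a constant action that attains $\bar R$ shows that $\E R(\mu,\theta)\le\bar R+\RegR$. In the limit, every outcome is individually rational. \qed

\subsection{Proof of Theorem \ref{thm:sufficiency}}

\begin{lemma}\label{lem:matrix}
If $g^\top(g+b)<0$, there is a symmetric matrix $\Lambda$ with $0\prec\Lambda\prec I$ and $g+\Lambda b=0$. It can be chosen so that $\tr(\Lambda(I-\Lambda)^{-1})$ is arbitrarily close to $\|g\|^2/|g^\top(g+b)|$.
\end{lemma}

\begin{proof}
We have $0<\|g\|^2<-g^\top b$. For small $\delta>0$, take
\[\Lambda=\frac{gg^\top}{-g^\top b}+\delta\Big(I-\frac{bb^\top}{\|b\|^2}\Big).\]
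Then $\Lambda b=-g$, and $\Lambda\succ0$ because $g^\top b\neq0$. As $\delta\to0$, one eigenvalue tends to $\|g\|^2/(-g^\top b)<1$ and the others tend to zero.
\end{proof}

Choose affine coordinates in which $\mu^*=0$ and $\cI(0)=I$. Let $\theta^*=\tbr(0)$, $R^*=\SR(0)$ and $H=\nabla_\theta^2L(0,\theta^*)$, and evaluate $g,b,a,J$ at $0$. Write
\[\mu=\eps h,\qquad x=\frac{X-M(0)}\eps,\qquad F=D\eta(0)^\top,\]
and fix the radii $r=\log\tau$, $r_1=3C_0^2r$ and $r_2=\|F\|r_1+r$. Outside an event of negligible probability we have $\Delta\le\eps r/2$, and then
\begin{equation}\label{eq:radii}
\|h\|\le\tfrac r{2C_0}\Rightarrow\|x\|\le r,\qquad
\|h\|\le2C_0r\Rightarrow\|x\|\le r_1,\qquad
\|h\|>2C_0r\Rightarrow\|x\|>r.
\end{equation}
The following lemma reduces the problem to small deviations.

\begin{lemma}\label{lem:test}
Suppose that $R^*<\bar R$ and that the rule $\pi^\circ$ takes values within $\tO(\eps)$ of $\theta^*$. Let $\pi$ agree with $\pi^\circ$ when $\|x\|\le r$, and otherwise choose a maximizer of $R(\hat\mu,\cdot)$. Then, up to a negligible error,
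\[\inf_{\mu\in\cM}R_\tau(\mu,\pi)\ge\inf_{\|h\|\le2C_0r}R_\tau(\eps h,\pi^\circ).\]
\end{lemma}

\begin{proof}
Work on the event $\Delta\le\eps r/2$. When $\|x\|>r$, the agents' loss under $\pi$ is at least $\bar R-\tO(\eps)$. If $\|h\|\le2C_0r$, their loss under $\pi^\circ$ is $R^*+\tO(\eps)$, so switching to $\pi$ cannot lower it. If $\|h\|>2C_0r$, then $\|x\|>r$ by \eqref{eq:radii}. Their expected loss is then at least $\bar R-o(1)$, which exceeds the right side.
\end{proof}

Take $\Lambda$ from Lemma~\ref{lem:matrix} and put $S=\Lambda(I-\Lambda)^{-1}$, so that $S^{-1}+I=\Lambda^{-1}$. Let $k=2n$. For polynomials $P_1,\dots,P_k$ chosen below, independently of $\tau$, let $Q_\tau$ be the law of $\eps h$ when $h$ has density proportional to
\[\exp\Big(-\tfrac12h^\top S^{-1}h+\sum_{j=1}^k\eps^jP_j(h)\Big)\mathbf 1\{\|h\|\le r_2\}.\]
On its support this density is $1+o(1)$ times that of $N(0,S)$. Let $\pi^\circ$ be the Bayes rule for the prior $Q_\tau$ and the loss $L$. By \eqref{eq:convex}, it takes values within $\tO(\eps)$ of $\theta^*$.

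\paragraph{Expanding the Bayes rule.}
Uniformly for $\|x\|\le r_1$, $\|h\|\le r_2$ and $y=\tO(1)$, Taylor's theorem gives
\begin{align*}
\log\frac{d\cP(\eps h)^\tau}{d\cP(0)^\tau}&=h^\top Fx-\tfrac12\|h\|^2+\sum_{j=1}^k\eps^jA_j(h,x)+\tO(\eps^{k+1}),\\
\eps^{-1}\nabla_\theta L(\eps h,\theta^*+\eps y)&=H(y-Jh)+\sum_{j=1}^k\eps^jB_j(h,y)+\tO(\eps^{k+1}),
\end{align*}
for fixed polynomials $A_j$ and $B_j$. The posterior of $h$ is thus $N(\Lambda Fx,\Lambda)$, restricted to $\|h\|\le r_2$ and reweighted by $\exp(\sum_j\eps^j(P_j+A_j)+\tO(\eps^{k+1}))$. Its normalizing constant is $1+o(1)$.

Let $\langle\cdot\rangle_x$ denote expectation over $h\sim N(\Lambda Fx,\Lambda)$. It maps polynomials in $(h,x)$ to polynomials in $x$. Substitute $y=\sum_{j=0}^k\eps^jy_j(x)$ into the formal power series
\begin{equation}\label{eq:formal}
\Big\langle\exp\Big(\sum_{j=1}^k\eps^j(P_j+A_j)\Big)\Big(H(y-Jh)+\sum_{j=1}^k\eps^jB_j(h,y)\Big)\Big\rangle_x,
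\end{equation}
and require the coefficients of $\eps^0,\dots,\eps^k$ to vanish. Since $H$ is invertible, this determines polynomials $y_j$ recursively. We get $y_0=J\Lambda Fx$ and, for $j\ge1$,
\begin{equation}\label{eq:yj}
y_j=J\big\langle P_j(h)(h-\Lambda Fx)\big\rangle_x+Y_j(x)=J\Lambda\langle\nabla P_j\rangle_x+Y_j(x),
\end{equation}
where the polynomial $Y_j$ is determined by $P_1,\dots,P_{j-1}$. The second equality is Gaussian integration by parts.

We check that this formal solution approximates the Bayes rule. Consider the posterior expectation of $\eps^{-1}\nabla_\theta L(\eps h,\theta^*+\eps y)$. Replacing the integrand and the exponential weight by their expansions through order $k$ costs $\tO(\eps^{k+1})$. Removing the restriction $\|h\|\le r_2$ from the resulting polynomial integral has negligible cost, because $\|\Lambda Fx\|\le r_2-r$. What remains vanishes through order $k$ by the choice of the $y_j$ in \eqref{eq:formal}. Thus \eqref{eq:convex} gives
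\begin{equation}\label{eq:bayes}
\pi^\circ=\theta^*+\eps\sum_{j=0}^k\eps^jy_j(x)+\tO(\eps^{k+2})\qquad\text{for }\|x\|\le r_1.
\end{equation}

\paragraph{Expanding the agents' loss.}
Let the agents play $\eps h$ with $\|h\|\le2C_0r$. By \eqref{eq:bayes} and Taylor's theorem, when $\|x\|\le r_1$ the quantity $\eps^{-1}(R(\eps h,\pi^\circ)-R^*)$ equals a fixed polynomial in $(\eps,h,x)$, up to $\tO(\eps^{k+1})$. By \eqref{eq:radii} and Cauchy--Schwarz, the event $\|x\|>r_1$ contributes negligibly to the expectation of either expression.

The mean of $x$ is $(M(\eps h)-M(0))/\eps$, and its cumulant of order $i\ge2$ is $\eps^{i-2}\nabla^iA(\eta(\eps h))$. Each moment of $x$ therefore has an expansion in $\eps$ whose coefficients are polynomials in $h$, with remainder $\tO(\eps^{k+1})$. At leading order, $Fx$ has the moments of $N(h,I)$. Hence
\begin{equation}\label{eq:G}
\eps^{-1}\big(R_\tau(\eps h,\pi^\circ)-R^*\big)=\sum_{j=0}^k\eps^jG_j(h)+\tO(\eps^{k+1}),
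\end{equation}
where the polynomial $G_j$ is determined by $P_1,\dots,P_j$. The leading term is $G_0(h)=(g+\Lambda b)^\top h=0$.

For $j\ge1$, the polynomial $P_j$ enters $G_j$ only through the leading-order expectation of $a^\top y_j$. Since $a^\top J\Lambda=-g^\top$, equation \eqref{eq:yj} shows that $G_j=\mathcal DP_j+G_j^-$. Here $G_j^-$ is determined by $P_1,\dots,P_{j-1}$, and
\[(\mathcal DP)(h)=-\E\big[g^\top\nabla P(\Lambda h+\zeta)\big],\qquad\zeta\sim N(0,\Lambda+\Lambda^2).\]

\paragraph{Making the agents indifferent.}
The operator $\mathcal D$ is a composition of three maps on the space of polynomials. Differentiation along $-g\ne0$ is surjective. Gaussian convolution is bijective, because it is the identity plus a map that lowers degree. The substitution $h\mapsto\Lambda h$ is bijective. So $\mathcal D$ is surjective, and we can choose $P_1,\dots,P_k$ in turn to make $G_1=\dots=G_k=0$.

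Let $\pi^\tau$ be the rule obtained from $\pi^\circ$ in Lemma~\ref{lem:test}. By that lemma and \eqref{eq:G}, every action has expected loss at least $R^*-\tO(\eps^{k+2})$. Under $Q_\tau$, outside an event of negligible probability, we have $\|h\|\le r/(2C_0)$ and $\pi^\tau=\pi^\circ$. The agents' expected loss is therefore $R^*+\tO(\eps^{k+2})$, so $\RegR=O(\tau^{-n})$. The decision-maker uses the Bayes action except with negligible probability, so $\RegL$ is negligible. \qed

\subsection{Proof of Theorem \ref{thm:variance}}

Normalize $\cI(\mu^*)=I$, and evaluate $g$, $b$ and $\Gamma$ at $\mu^*$. Let $h=(\mu-\E\mu)/\eps$. If $v=\liminf\E\|h\|^2$ is infinite there is nothing to prove, so pass to a subsequence with $\E\|h\|^2\to v<\infty$.

Apply Lemma~\ref{lem:agents} with $\chi\equiv1$, and send first $\tau\to\infty$ and then $\alpha\to0$. Since $\mu\to\mu^*$ in probability and $U,\xi$ have bounded moments,
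\[\liminf\ (\mu^\dagger-\mu^*)^\top(g+\E[U\xi])\ge0\qquad\text{for every }\mu^\dagger\in\cM.\]
As $\mu^*$ is interior, $\E[U\xi]\to-g$. Lemma~\ref{lem:dm} gives $\E[UV]\to0$, and hence $\E U^2\to-g^\top b$.

Up to $o(1)$ in $L^2$, the variable $U$ equals $b^\top(\bar\mu-\mu)/\eps$, which is orthogonal to every square-integrable function of $X$. By \eqref{eq:onestep}, one such function is $(\tilde\mu-\E\mu)/\eps=h+\xi+o_{L^2}(1)$. It follows that $\E[Uh]\to g$, and in particular $v>0$. The variables $g^\top\xi$ and $g^\top h$ are orthogonal, because $\E[\xi\mid\mu]=0$. Bessel's inequality gives
\[\E U^2\ge\frac{\E[Ug^\top\xi]^2}{\E(g^\top\xi)^2}+\frac{\E[Ug^\top h]^2}{\E(g^\top h)^2}.\]
In the limit, $-g^\top b\ge\|g\|^2+\|g\|^2/v$, that is, $-\Gamma\ge\|g\|^2/v$. This proves the lower bound.

In the construction for Theorem~\ref{thm:sufficiency}, the scaled variance tends to $\tr S$. By Lemma~\ref{lem:matrix}, this can be made arbitrarily close to the bound. \qed

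\subsection{Proof of Proposition \ref{prop:sharp}}

We apply Lemma~\ref{lem:test}, in its notation. For (i), take $\pi^\circ\equiv\theta^*$. Then $R_\tau(\eps h,\pi^\circ)=R^*+O(\eps r)$ for $\|h\|\le2C_0r$, so $\RegR=O(\eps r)$, while $\RegL$ is negligible.

For (ii), take $\pi^\circ=\theta^*-\eps\,a\,(g^\top Fx)/\|a\|^2$ when $\|x\|\le r_1$, and $\pi^\circ=\theta^*$ otherwise. For $\|h\|\le2C_0r$ we have $\E[Fx]=h+\tO(\eps)$, so the first-order terms cancel and $R_\tau(\eps h,\pi^\circ)=R^*+\tO(\eps^2)$. Hence $\RegR=\tO(\eps^2)$. Since $\nabla_\theta L(0,\theta^*)=0$, the decision-maker's excess loss at $h=0$ is $O(\eps^2\E\|x\|^2)=O(\eps^2)$. \qed

\subsection{Proof of Theorem \ref{thm:exact}}

Both $g$ and $s$ are strictly increasing, since $g'=\partial_1^2\rho+\partial_1\partial_2\rho>0$. Outside the interval between their zeros they have the same strict sign, and a direction $w$ pointing toward the interval violates the condition defining $\cT$. By Theorem~\ref{thm:necessity}, all outcomes lie in the interval.

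The Nash action is an exact outcome, sustained by a constant rule. By closedness and reflection, it remains to treat $\muSE<\mu^*<\muNE$. We construct a Bayes rule that reacts too strongly, and mix it with rules that do not react at all.

\paragraph{The reactive rule.}
Let $\varkappa=\max|\partial_1\partial_2\rho|$, and fix $\lambda'\in(\varkappa,\lambda)$ and $\mu_-\in(\muSE,\mu^*)$. For $\kappa\in(0,1)$ put
\[\nu(y)=\mu^*+\kappa(y-\mu^*),\qquad\mu_+=\nu(\muNE),\qquad y_-=\nu^{-1}(\mu_-),\]
so that $y_-<\mu_-<\mu^*<\mu_+<\muNE$. Let $\bar\nu(y)$ be the projection of $\nu(y)$ onto $[\mu_-,\mu_+]$, and let $G(y)=\rho(y,\bar\nu(y))$. As $\kappa\to1$, the function $\rho(y,\nu(y))$ tends to $\SR(y)$ in $C^2$. We can therefore fix $\kappa$ such that $y_->\muSE$ and
\[G'>0\ \text{ on }[\mu_-,\mu_+],\qquad G''\ge\lambda'\ \text{ on }(y_-,\muNE).\]
Let $Q_\tau$ be $N(\mu^*,\frac{\kappa}{1-\kappa}\eps^2)$ conditioned on $[\mu_-,\mu_+]$. Let $\pi^\circ$ be its Bayes rule, and put $G_\tau=R_\tau(\cdot,\pi^\circ)$. We claim that $G_\tau\to G$ uniformly on $\cM$, and in $C^2$ on compact subsets of $(y_-,\muNE)$.

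Given the batch mean $X$, the posterior is $N(\nu(X),\kappa\eps^2)$ conditioned on $[\mu_-,\mu_+]$. Its mean squared distance from its mode $\bar\nu(X)$ is $O(\eps^2)$, uniformly in $X$. With \eqref{eq:convex}, this gives uniform convergence. When $X$ lies in a compact subset of $(y_-,\muNE)$, the truncation has an exponentially small effect, and \eqref{eq:convex} gives
\[\pi^\circ=\tbr(\nu(X))+\eps^2\vartheta(\nu(X))+O(\eps^3).\]
Here $\vartheta(\nu)=-\frac\kappa2(\nabla_\theta^2L)^{-1}\partial_\mu^2\nabla_\theta L$, evaluated at $(\nu,\tbr(\nu))$, is smooth. Now $G_\tau(y)$ is the integral of $R(y,\pi^\circ)$ against the $N(y,\eps^2)$ density. Two derivatives of this density cost $O(\eps^{-2})$ in $L^1$. So the remainder contributes $O(\eps)$ in $C^2$, and values of $X$ at a fixed distance from $y$ contribute negligibly. The smooth part converges to $G$ in $C^2$, as one sees by writing $X=y+\eps\zeta$ with $\zeta\sim N(0,1)$. This proves the claim.

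\paragraph{The play.}
For $x\in[\mu_-,\mu_+]$ we have $g(x)<0$. Define
\[\omega_\tau(x)=\frac{-g(x)}{G_\tau'(x)-g(x)}.\]
This converges uniformly to a continuous function $\omega$ with values in $(0,1)$. In each epoch, use shared randomness to draw $\mu$ from the distribution proportional to $Q_\tau/\omega_\tau$. With probability $\omega_\tau(\mu)$ the decision-maker uses $\pi^\circ$, and otherwise it uses the constant rule $\tbr(\mu)$. The law of $\mu$ concentrates at $\mu^*$. Conditional on the first case, $\mu$ has law $Q_\tau$. The model is thus Bayes optimal in both cases, and $\RegL=0$.

\paragraph{The agents' incentives.}
Given $\mu=x$, the agents' expected loss from playing $y$ is
\[\Phi_{\tau,x}(y)=\omega_\tau(x)G_\tau(y)+(1-\omega_\tau(x))\rho(y,x).\]
Our choice of $\omega_\tau$ gives $\Phi_{\tau,x}'(x)=0$. The limit $\Phi_x$ has $x$ as its unique minimizer, for the following reasons.
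\begin{itemize}
\item On $[y_-,\muNE]$, it is $\lambda'$-strongly convex and stationary at $x$.
\item For $y<y_-$, convexity of $\rho$ in its first argument gives $\Phi_x'(y)\le\omega(x)g(\mu_-)+(1-\omega(x))g(x)<0$.
\item For $y\ge\muNE$, it is $\lambda$-strongly convex. Since $\partial_1\rho(\muNE,\muNE)=0$ and $x\le\mu_+$, its right derivative at $\muNE$ is at least $-\varkappa(\muNE-x)$. Together with the first case, this gives
\[\Phi_x(y)-\Phi_x(x)\ge\tfrac12\big(\lambda'-\varkappa^2/\lambda\big)(\muNE-x)^2>0.\]
\end{itemize}
Fix $\delta>0$ with $[\mu_--\delta,\mu_++\delta]\subset(y_-,\muNE)$. By compactness, $\Phi_x(y)-\Phi_x(x)$ is bounded away from zero over all pairs with $|y-x|\ge\delta$. By uniform convergence, the same holds for $\Phi_{\tau,x}$ when $\tau$ is large. By $C^2$ convergence, $\Phi_{\tau,x}$ is also convex on $[x-\delta,x+\delta]$ for large $\tau$, uniformly in $x$. So $x$ minimizes $\Phi_{\tau,x}$ over $\cM$, and $\RegR=0$. \qed

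\subsection{Proofs of Propositions \ref{prop:linear} and \ref{prop:ball}}

In both problems $\bar R=0$. In linear regression, $\tbr(\mu)=(I+\mu\mu^\top)^{-1}\beta$ and $\SR(\mu)=-\mu^\top\beta/(1+\|\mu\|^2)$. At $\mu(r)$,
\[g=-\frac{\beta}{1+r^2},\qquad s=\frac{(r^2-1)\beta}{(1+r^2)^2}.\]
For $1<r<B$ these vectors point in opposite directions, so $\Gamma<0$, and also $\SR<0$. Theorem~\ref{thm:sufficiency} and closedness show that each $\mu(r)$ with $r\in[1,B]$ is an outcome. The losses follow by substituting $\tbr(\mu(r))=\beta/(1+r^2)$.

In centroid classification, $\cI=I$ and $\tbr(\mu)=\beta-\mu$, so
\[g=(\lambda+1)(\mu-\muNE),\qquad s=(\lambda+2)(\mu-\muSE),\qquad b=\mu.\]
Hence $\{\Gamma\le0\}$ is the stated ball. Taking $w=-\mu$ shows that no boundary point of $\cM$ lies in $\cT$. The risk $\SR$ increases with the distance from $\muSE$, so on the ball it is at most $\SR(\muNE)<0$. Theorems~\ref{thm:necessity} and \ref{thm:sufficiency} and closedness give the first claim.

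Now let $\lambda>1$, let $\mu^*$ be interior to the ball, and let $e$ be the unit vector along $\muNE-\mu^*$. The losses and the data split into components along $e$ and orthogonal to it. In the orthogonal components, where $\mu^*$ agrees with $\muNE$, let both players use their constant Nash actions. These are unconstrained best responses to each other. Along $e$ we have a scalar game on $[-B,B]$ with observation $e^\top(\beta-z)$, in which
\[\partial_1^2\rho=\lambda,\qquad\SR''=\lambda+2,\qquad\partial_1\partial_2\rho=1.\]
Since $g(\mu^*)$ is parallel to $e$, we have $(e^\top g)(e^\top s)=\Gamma<0$ at $\mu^*$. Thus $e^\top\mu^*$ lies strictly between the two equilibria of the scalar game. The play constructed for Theorem~\ref{thm:exact} is supported on a chord of the ball and has zero regret in the full game. Closedness completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:natural}}

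Here $\tau$ is fixed and limits are taken in $t$. Write $X_t=\beta-\phi_t+\zeta_t$, where $\zeta_t\sim N(0,S+I/\tau)$ is independent of the past. Since $\phi_t\in\cM$ and $0\preceq K_t\preceq I$, all iterates have moments of every order bounded uniformly in $t$. Hence, in every $L^q$, the agents' step is $O(t^{-3/4})$ and their total movement over the decision-maker's window is $O(t^{-1/4})$. The law of large numbers for the $\zeta_t$ then gives, in every $L^q$,
\begin{equation}\label{eq:tracking}
\bar X_t-(\beta-\phi_t)\to0,\qquad C_t\to S+I/\tau,\qquad K_t\to\Lambda.
\end{equation}

Given the past, the agents' expected loss from action $\mu$ is the quadratic
\[f_t(\mu)=\tfrac\lambda2\|\mu\|^2-\mu^\top\big(\bar X_t+K_t(\beta-\mu-\bar X_t)\big),\]
with Hessian $\lambda I+2K_t$. By Gaussian integration by parts and \eqref{eq:tracking}, the conditional mean of $R(\mu_t,\theta_t)S^{-1}u_t$ is
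\[\nabla f_t(\phi_t)=\big((\lambda+1)I+\Lambda\big)(\phi_t-\mu_\Lambda)+o_{L^2}(1).\]
Since $\mu_\Lambda\in\cM$ and projection is nonexpansive, $d_t=\E\|\phi_t-\mu_\Lambda\|^2$ satisfies
\[d_{t+1}\le\big(1-2(\lambda+1)t^{-3/4}\big)d_t+o(t^{-3/4}).\]
As $\sum_tt^{-3/4}=\infty$, we conclude that $d_t\to0$, and so $\nabla f_t(\phi_t)\to0$ in $L^2$.

Any deviation by the agents in epoch $t$ gains at most
\[\E\big[f_t(\mu_t)-\min f_t\big]\le\Big(1+\frac\lambda2\Big)\tr S+\frac{\E\|\nabla f_t(\phi_t)\|^2}{2\lambda}.\]
Given the entire past and $Z_t$, the optimal model is $\beta-\phi_t+\Lambda\zeta_t$. The decision-maker's excess loss is half its expected squared distance from this model, which tends to zero by \eqref{eq:tracking}. Averaging over $t$ gives both regret bounds.

Finally, $\mu=\mu_\Lambda$ is equivalent to $g(\mu)+\Lambda b(\mu)=0$. At an interior point of the ball, Lemma~\ref{lem:matrix} supplies such a $\Lambda$, and we take $S_0=\Lambda(I-\Lambda)^{-1}$. \qed

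\end{document}
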